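# Minimax Rates for Constrained Convex Optimization with Approximate Linearizations and an Unknown Distance to the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's method of centers attains $\epsilon_f$-optimality and $\epsilon_h$-feasibility in the limit, using linearizations of accuracies $\epsilon_f,\epsilon_h$ and no bound on the solution. We determine how fast any randomized method can approach these limits, in the worst case over all dimensions. Our problems are 1-Lipschitz and have a Slater point and a Lagrange multiplier below a known $\mu\ge1$. The tolerances are fixed, smaller than $1/2$, and not both zero. If $N$ oracle calls are allowed and the solution lies at an unknown distance $R\le N$, the best bound on the excess error that is proportional to $\max\{1,R\}$ is
$$\bigl(\tfrac12+o(1)\bigr)\sqrt{\epsilon_f+\mu\epsilon_h}\,\max\{1,R\}\,N^{-1/4}.$$
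With exact oracles the rate is $N^{-1/2}$, up to a logarithm. We also find the exact constant for every power $R^p$, $p\ge1$, and the optimal rates for methods that return several points. For inexact column generation started at a Slater point of unit depth, the rate for $p=1$ is $N^{-1/3}$, and the exponent $1/2$ returns exactly when $p\ge(1+\sqrt5)/2$.

**Key words.** nondifferentiable optimization, convex programming, approximate subgradients, oracle complexity, lower bounds, column generation

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction

We study the oracle complexity of the problem
$$f_*:=\min\{f(u):h(u)\le0,\ u\in C\}.\tag{1.1}$$
Here $C\subset\mathbb R^m$ is a closed convex set containing the starting point $0$, and $f,h$ are convex and 1-Lipschitz on $\mathbb R^m$ for the Euclidean norm $|\cdot|$. We assume that $h<0$ at some point of $C$ (a *Slater point*) and that (1.1) has a solution. Let $\bar u$ be the solution of least norm, and put $R:=|\bar u|$ and $\bar R:=\max\{1,R\}$. At each $u\in C$, an *oracle* returns *approximate linearizations*
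$$f_u+\langle g_f^u,\cdot-u\rangle\le f(\cdot)\quad\text{with}\quad f_u\ge f(u)-\epsilon_f,\tag{1.2a}$$
$$h_u+\langle g_h^u,\cdot-u\rangle\le h(\cdot)\quad\text{with}\quad h_u\ge h(u)-\epsilon_h.\tag{1.2b}$$
These imply $|g_f^u|,|g_h^u|\le1$.

For such oracles, the method of centers of [Kiw08] finds, in the limit, points with $f\le f_*+\epsilon_f$ and $h\le\epsilon_h$. It makes no boundedness assumption, and no rate is given. This paper asks how fast any method can reduce the *excess error*
$$\Delta(u):=\max\{f(u)-f_*-\epsilon_f,\ h(u)-\epsilon_h,\ 0\}$$
when $R$ is unknown.

To isolate the effect of oracle errors, we give the method a bound on the multiplier. Fix $\epsilon_f,\epsilon_h\in[0,1/2)$ and $\mu\ge1$. Let $\mathcal P$ be the class of all problems and oracles as above, in all dimensions, for which
$$f+\bar\mu h\ge f_*\ \text{ on } C\quad\text{for some }\bar\mu\in[0,\mu].\tag{1.3}$$
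Unless stated otherwise, we assume
$$\bar\epsilon:=\epsilon_f+\mu\epsilon_h>0.$$
Scaling $u,f,h$ by a common factor preserves Lipschitz constants and multipliers. The unit in $\bar R$ may therefore be any length exceeding twice the tolerances.

A *method* knows $C,\epsilon_f,\epsilon_h,\mu$ and $N$. It makes at most $N$ oracle calls, may randomize, and returns any point $\hat u\in C$. An example is [Kiw08, Alg. 2.6], with any stepsize and penalty rules, stopped after $N$ calls. For $p\ge1$, define
$$\mathcal M_N(p):=\inf_{\text{methods}}\ \sup\bigl\{\mathbb E\Delta(\hat u)/\bar R^{\,p}:\ \text{problems in }\mathcal P\text{ with }R\le N\bigr\}.\tag{1.4}$$
Our main result (Theorems 3.4 and 3.6) is
$$\lim_{N\to\infty}N^{p/(2p+2)}\mathcal M_N(p)=\frac{(p^p\,\bar\epsilon)^{1/(p+1)}}{p+1}.\tag{1.5}$$
The lower bound uses polyhedral problems. The upper bound is attained by a deterministic method, and for $p>1$ it holds without the restriction $R\le N$. We also show that no function $K$ makes $K(R)/\sqrt N$ an attainable bound, however fast $K$ increases.

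The loss comes from the combination of three features of [Kiw08]: oracle errors, a functional constraint, and the absence of a distance bound. If any one is removed, the rate $\bar R/\sqrt N$ is attainable up to a logarithm (Remark 2.4). Returning a fixed number of candidates, as a filter might, reduces the loss but does not remove it (Theorem 4.1). For $p<(1+\sqrt5)/2$, the same is true of starting from a Slater point of unit depth (Theorem 5.1). All these are worst-case statements. The hard problems depend on $N$, and their dimension grows polynomially with $N$.

As for earlier work, the rate $R/\sqrt N$ for known $R$ is classical [NeY83], and its exact constant in the unconstrained case is in [DrT16]. The constrained level methods of [LNN95] use a bounded domain, and those of [DLL24] use a bounded domain or the value $f_*$. For exact oracles on unbounded domains, see [MeT21] and [Nes23, section 9]. Asymptotic convergence of later inexact bundle methods is treated in [OSL14, AcS14]. If the accuracy $\eta$ is fixed in advance, the switching method of [Pol67] reaches $\Delta\le\eta$ in $O(R^2/\eta^2)$ calls. This is consistent with (1.5), because fixing $\eta$ and $N$ commits that method to the radius $\eta\sqrt N$.

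The closest lower bounds we know are those of Carmon and Hinder [CaH24], whose *price of adaptivity* suggested the ratio in (1.4). For stochastic problems without functional constraints, they show that an unknown distance costs a logarithmic factor, and a polynomial one if the Lipschitz constant is also unknown. For exact subgradients the cost is at most doubly logarithmic [CaH22]. In (1.5) the cost is polynomial, although the oracle is deterministic and the Lipschitz constants, tolerances and multiplier bound are all known.

Section 2 presents the method behind our upper bounds. Section 3 constructs the hard problems and proves (1.5). Two modifications of the setting are treated in section 4, and column generation in section 5. We write $[x]_+:=\max\{x,0\}$ and $P_C$ for the projection onto $C$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are independent of $N$ and of the problem in the class considered.

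## 2. A multiscale subgradient method

### 2.1. Searching over scales

We run the switching method of [Pol67] on balls of geometrically increasing radii. One of the resulting points is good, and the difficulty is to choose it. Following [Kiw08], we form a target from penalized objective values. We then take the smallest scale that meets this target, in the manner of Lepskii's rule [Lep90].

**Algorithm 2.1.**

*Step 0 (initialization).* Choose a budget $N_0\ge4$, a radius $r>0$, and penalties $\pi_j\ge0$ for $j\in\mathbb Z$. Set $J:=\lfloor\sqrt{N_0}/2\rfloor-1$ and
$$r_j:=2^jr,\qquad \eta_j:=\frac{3(1+|j|)r_j}{\sqrt{N_0}},\qquad n_j:=\Bigl\lfloor\frac{N_0}{4(1+|j|)^2}\Bigr\rfloor.$$

*Step 1 (search).* For each $j=-J,\dots,J$, start from $u=0$ and repeat the following $n_j$ times. Call the oracle at $u$. Set $g:=g_f^u$ if $h_u\le\eta_j$, and $g:=g_h^u$ otherwise. Replace $u$ by the projection of $u-\eta_jg$ onto $C\cap\{|\cdot|\le r_j\}$.

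*Step 2 (candidates).* Among the points queried in run $j$ with $h_u\le\eta_j$, let $w^j$ have the least value $f_u$, and call this value $\phi_j$. If there is no such point, set $\phi_j:=\infty$.

*Step 3 (selection).* Set $\tau:=\min_{|j|\le J}(\phi_j+\pi_j)$. If $\tau=\infty$, return $w:=0$. Otherwise return $w:=w^j$ for the least $j$ with $\phi_j\le\tau+\eta_j$.

The algorithm makes at most $N_0$ calls, its output is a queried point, and $\eta_j$ is nondecreasing in $j$.

**Lemma 2.2.** *Let $k\ge-J$ satisfy $r_k\ge R$.*

(i) *If $k\le J$, then $\phi_k\le f_*+\eta_k$. If $k>J$, then every queried point $u$ has $f(u)\le f_*+\eta_k$ and $h(u)\le\eta_k$.*

(ii) *If $\pi_i\ge\bar\epsilon+\mu\eta_i$ for all $i>k$, then $h_w\le\eta_k$ and $f_w\le f_*+2\eta_k+\pi_k$.*

*Proof.* (i) Let $k\le J$, and suppose $\phi_k>f_*+\eta_k$. By (1.2), every step of run $k$ has $\langle g,u-\bar u\rangle>\eta_k$. The set onto which we project contains $\bar u$, so each step reduces $|u-\bar u|^2$ by more than $\eta_k^2$. But $n_k\ge N_0/(8(1+|k|)^2)$ gives $n_k\eta_k^2\ge r_k^2\ge R^2$, a contradiction.

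If $k>J$, then $1+k>\sqrt{N_0}/2$, so $|u-\bar u|\le r_J+r_k\le\frac32r_k\le\eta_k$. Lipschitz continuity gives the claim.

(ii) By (i), we may assume $k\le J$, and then $\tau\le f_*+\eta_k+\pi_k$. Let $i$ attain the minimum defining $\tau$. This index passes the test of Step 3. If $i>k$, then (1.2) and (1.3) give
$$f_*\le f(w^i)+\bar\mu h(w^i)\le\phi_i+\epsilon_f+\mu(\eta_i+\epsilon_h)\le\phi_i+\pi_i=\tau,$$
so $k$ also passes the test. In either case the selected index is at most $k$. Hence $h_w\le\eta_k$ and $f_w\le\tau+\eta_k$. ∎

If $x>0$ and $k$ is the least integer with $r_k\ge x$, then
$$\eta_k\le\delta(x):=\frac{6x\,(2+|\log_2(x/r)|)}{\sqrt{N_0}}.\tag{2.1}$$

**Corollary 2.3.** *Let $\tilde\epsilon\ge\bar\epsilon$. Take $\pi_j:=0$ for $j\le0$ and $\pi_j:=\tilde\epsilon+\mu\eta_j$ for $j\ge1$. Then, with $\eta_0=3r/\sqrt{N_0}$,*
$$h_w\le\eta_0\quad\text{and}\quad f_w-f_*\le2\eta_0\qquad\text{if }R\le r,\tag{2.2a}$$
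$$h_w\le\delta(R)\quad\text{and}\quad f_w-f_*\le\tilde\epsilon+(2+\mu)\delta(R)\qquad\text{if }R>r.\tag{2.2b}$$

*Proof.* Apply Lemma 2.2(ii) with the least $k\ge0$ such that $r_k\ge R$. ∎

*Remark 2.4.* Take $N_0=N$.

(i) If the oracles are exact, the choice $\tilde\epsilon=0$, $r=1$ gives $\Delta(w)=O(\bar R\log(2\bar R)/\sqrt N)$.

(ii) If $h\equiv-1$ and $r=1$, the queried point with the least $f_u$ obeys the same bound for any $\epsilon_f$, by Lemma 2.2(i).

(iii) If a bound $r\ge R$ is known, (2.2a) gives $\Delta(w)\le6r/\sqrt N$.

### 2.2. Improving the selected point

Algorithm 2.1 suffices for the exponent in (1.5). To get the constant, we allow a further violation $\gamma$ and move from $w$ toward a trial point with a lower objective value. A related interpolation with a known Slater point is used in [KiL09].

**Algorithm 2.5.**

*Step 0 (initialization).* Take the output $w$ of Algorithm 2.1, a budget $N_1\ge1$, an allowance $\gamma>0$ and a stepsize $t>0$. Set $u^1:=0$.

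*Step 1 (search).* For $k=1,\dots,N_1$, call the oracle at $u:=u^k$, and set $d_k:=f_w-f_u$ and
$$(\nu_k,g^k):=\begin{cases}(0,\ g_f^u)&\text{if }d_k\le0,\\[2pt] (1,\ g_f^u)&\text{if }d_k>0,\ h_u\le\gamma,\\[2pt] \Bigl(\dfrac{\gamma}{h_u},\ \dfrac{d_kg_h^u+h_ug_f^u}{d_k+h_u}\Bigr)&\text{if }d_k>0,\ h_u>\gamma.\end{cases}$$
Set $u^{k+1}:=P_C(u^k-tg^k)$.

*Step 2 (interpolation).* Return $\hat u:=w+\nu_k(u^k-w)$ for an index $k$ maximizing $\nu_kd_k$.

**Lemma 2.6.** *Let $\Gamma:=[f_w-f_*]_+$ and $\eta:=R^2/(2tN_1)+t/2$. Then $h(\hat u)-\epsilon_h\le\gamma+[h_w]_+$ and*
$$f(\hat u)-f_*-\epsilon_f\le\min\bigl\{\Gamma,\ \max\{\eta,\ \gamma+\Gamma(1-\gamma/\eta)\}\bigr\}.\tag{2.3}$$

*Proof.* In all three cases, $\nu_k\in[0,1]$ and $\nu_kh_{u^k}\le\gamma$. Convexity gives the bound on $h(\hat u)$. It also gives $f(\hat u)\le f_w+\epsilon_f-S$, where $S:=\max_k\nu_kd_k\ge0$. We may thus assume $\Gamma>0$, and it remains to bound $\Gamma-S$ by the maximum in (2.3).

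Since $|g^k|\le1$,
$$|u^{k+1}-\bar u|^2\le|u^k-\bar u|^2-2t\langle g^k,u^k-\bar u\rangle+t^2.$$
Summing shows that $\langle g^k,u^k-\bar u\rangle\le\eta$ for some $k$. Put $u:=u^k$.

In the first two cases of Step 1 we have $d_k\le S$, so $\eta\ge f_u-f_*=\Gamma-d_k\ge\Gamma-S$. In the third case, (1.2) gives
$$\eta\ge\frac{d_kh_u+h_u(\Gamma-d_k)}{d_k+h_u}=\frac{\Gamma\gamma}{\nu_kd_k+\gamma}\ge\frac{\Gamma\gamma}{S+\gamma}.$$
Hence $\Gamma-S\le\gamma+\Gamma(1-\gamma/\eta)$. ∎

## 3. Complexity

The lower bound uses problems that share one oracle. One of them has a nearby solution, and its oracle shows an objective decrease of $\bar\epsilon$ that is due only to evaluation errors. In another, the same decrease is real, but attaining it feasibly requires a distant point. A method that cannot find that point must trade the decrease against constraint violation.

### 3.1. A function with a hidden piece

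We use the max function of [NeY83], randomized with small offsets and a norm term as in [Nem94, WoS16, DiG20]. We also raise one piece that the oracle is unlikely to reveal. This piece uses up the tolerances subtracted in $\Delta$.

**Lemma 3.1.** *Let $N,L\ge1$ be integers, $\beta>0$, $\bar e\ge0$ and $\xi\in(0,1)$. There are a Euclidean space $Z$, a random polyhedral convex function $G$ on $Z$ with finitely many realizations, an oracle returning an active affine piece of $G$, and a piece $\ell$ of $G$, such that the functions $G_e:=\max\{G,\ell+e\}$ have the following properties.*

(i) *All pieces of $G$ have gradients of norm $1$, and $G\le G_e\le G+e$ for $e\ge0$.*

(ii) *For each $\beta'\in[0,\beta]$, there is $z$ with $G_{\bar e}(z)\le-\beta'$ and $|z|\le\sqrt{N+1}\,\beta'+\bar e+\xi$.*

(iii) *Suppose a randomized procedure makes $N$ oracle calls and returns $L$ points. With probability at least $1-\xi$, every returned point $\hat z$ satisfies $G_e(\hat z)\ge e$ for all $e\in[0,\bar e]$.*

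*Proof.* Put $n:=N+1$ and
$$\omega:=\frac{\xi}{2n^{3/2}},\qquad \kappa:=\sqrt n\,\beta+\bar e+\xi+\beta,\qquad \Lambda:=2(\kappa+\bar e+2n\omega).$$
Choose an integer $M\ge(Nn+L)\Lambda^2/(\omega^2\xi)$, and let $Z:=\mathbb R^{n\times M}$. Let $V$ be a finite 1-net of the unit sphere of $Z$, and set $B(z):=\max_{v\in V}\langle v,z\rangle-\kappa$. Then $|z|/2-\kappa\le B(z)\le|z|-\kappa$.

Draw $\sigma_1,\dots,\sigma_n$ independently and uniformly from $\{1,\dots,M\}$, and define
$$\ell_i(z):=z_{i,\sigma_i}+(2(n-i)+1)\omega,\qquad G^k:=\max\{B,\ell_1,\dots,\ell_k\}.$$
Take $G:=G^n$ and $\ell:=\ell_n$. List the pieces of $B$ first, followed by $\ell_1,\dots,\ell_n$. The oracle returns the first active piece in this list. Assertion (i) is clear.

For (ii), choose the coordinates $z_{i,\sigma_i}$ so that $\ell_i(z)=-\beta'$ for $i<n$ and $\ell_n(z)=-\beta'-\bar e$. Set all other coordinates to zero. Then
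$$|z|\le\sqrt n(\beta'+2n\omega)+\bar e=\sqrt n\,\beta'+\xi+\bar e,$$
and so $B(z)\le-\beta$.

For (iii), call row $i$ *light* at $z$ if $|z_{i,\sigma_i}|\le\omega\max\{1,|z|/\Lambda\}$. At most $\Lambda^2/\omega^2$ coordinates of any $z$ exceed this threshold. Hence, if $z$ is independent of $\sigma_i$, row $i$ fails to be light at $z$ with probability at most $\Lambda^2/(\omega^2M)$. For light rows $i\ge k$, we have
$$0\le\ell_i(z)\le\ell_k(z)\qquad\text{if }|z|\le\Lambda,\tag{3.1a}$$
$$B(z)\ge(\bar e+2n\omega)|z|/\Lambda\ge\max\{\bar e,\ell_i(z)\}\qquad\text{if }|z|>\Lambda.\tag{3.1b}$$

Run the procedure with its $k$th query $z^k$ answered by the first active piece of $G^k$. In this run, $z^k$ is independent of $\sigma_k,\dots,\sigma_n$, and the outputs are independent of $\sigma_n$. By the union bound, with probability at least $1-\xi$, rows $k,\dots,n$ are light at $z^k$ for every $k\le N$, and row $n$ is light at every output.

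On this event, (3.1) shows that $G^k$ and $G$ have the same first active piece at $z^k$. By induction, the run coincides with the true run. Finally, (3.1) shows that each output has $\ell_n(\hat z)\ge0$ or $B(\hat z)\ge\bar e$. Either inequality gives $G_e(\hat z)\ge e$. ∎

### 3.2. Problems that share an oracle

We construct $L+1$ problems. Only $L=1$ is needed before section 4.2.

Let $s_l:=l\bar\epsilon/L$ for $l=0,\dots,L$. Choose $0=\beta_0<\beta_1<\dots<\beta_L$ with
$$\beta_{l+1}\ge2\beta_l\quad(0\le l<L),\qquad a:=L\beta_L/\bar\epsilon\le1.\tag{3.2}$$
Let $H$ interpolate the values $H(s_l)=\beta_l$ linearly, with its first and last segments extended to the whole line. By (3.2), $H$ is convex and its slopes lie in $(0,a]$.

Take $G$ from Lemma 3.1 with $\beta:=\beta_L$ and $\bar e:=\max\{2\epsilon_f,\epsilon_h\}<1$. Put $\lambda:=\epsilon_h/\bar\epsilon$, so that
$$\lambda\le\mu\lambda\le1,\qquad(1-\mu\lambda)\bar\epsilon=\epsilon_f.$$
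Let $C:=\mathbb R\times Z$, and write its points as $u=(2s,(1+a)z)$. Define
$$\tilde f(u):=-\min\{s,\bar\epsilon\}+\tfrac12[G(z)]_+,\qquad \tilde h(u):=\max\{H(s)+G(z),\ \lambda(s-\bar\epsilon)\}.$$
*Problem $l$* has the functions
$$f_l(u):=\max\bigl\{-\min\{s,\bar\epsilon\}+\tfrac12[G_{2\epsilon_f}(z)]_+,\ -s_l-\mu\lambda(s-s_l)\bigr\},$$
$$h_l(u):=\max\bigl\{H(s)+G_{\epsilon_h}(z),\ \lambda(s-s_l)\bigr\}.$$
If $\epsilon_h=0$, delete the second term in $\tilde h$ and in $h_l$.

Every problem is given the same oracle. It returns active affine pieces of $\tilde f$ and $\tilde h$, computed by a fixed rule from $s$ and one call to the oracle for $G$ at $z$.

**Lemma 3.2.** (i) *Problem $l$, with this oracle, belongs to $\mathcal P$. Its optimal value is $-s_l$, and its distance $R_l$ satisfies*
$$R_l\le2s_l+(1+a)\bigl(\sqrt{N+1}\,\beta_l+\bar e+\xi\bigr).\tag{3.3}$$

(ii) *Suppose a method makes $N$ calls and returns $L$ points. With probability at least $1-\xi$, every returned point $\hat u=(2\hat s,(1+a)\hat z)$ satisfies, for all $l$,*
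$$h_l(\hat u)-\epsilon_h\ge H(\hat s),\qquad f_l(\hat u)+s_l-\epsilon_f\ge s_l-\hat s.\tag{3.4}$$

*Proof.* (i) As functions of $u$, the pieces of $f_l$ have squared gradient norms at most $1/2$. For $h_l$, the bound is $\max\{a^2/4+(1+a)^{-2},1/4\}\le1$.

By Lemma 3.1(i) and $0\le\lambda(\bar\epsilon-s_l)\le\epsilon_h$, we have $\tilde h\le h_l\le\tilde h+\epsilon_h$. The first term of $f_l$ lies between $\tilde f$ and $\tilde f+\epsilon_f$. The second exceeds $\tilde f$ by at most
$$\min\{s,\bar\epsilon\}-s_l-\mu\lambda(s-s_l).$$
This expression is largest at $s=\bar\epsilon$, where it equals $(1-\mu\lambda)(\bar\epsilon-s_l)\le\epsilon_f$. Thus $\tilde f\le f_l\le\tilde f+\epsilon_f$, and the oracle satisfies (1.2).

If $\epsilon_h>0$, the second terms give $f_l+\mu h_l\ge-s_l$. If $\epsilon_h=0$, then $f_l\ge-s_l$. Take $s=s_l$, and take $z$ from Lemma 3.1(ii) with $\beta'=\beta_l$. This point is feasible and has $f_l=-s_l$. It is therefore optimal, and (1.3) and (3.3) follow. Taking $z=0$ and $s$ sufficiently negative gives a Slater point.

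(ii) Apply Lemma 3.1(iii) with $e=\epsilon_h$ and $e=2\epsilon_f$. ∎

### 3.3. The lower bound

Take $L=1$ and $\beta_1=\beta\in(0,\bar\epsilon]$, so that $H(s)=\beta s/\bar\epsilon$.

**Lemma 3.3.** *For every method, there is a realization of $G$ such that*
$$\frac{\mathbb E[h_0(\hat u)-\epsilon_h]_+}{\beta}+\frac{\mathbb E[f_1(\hat u)+\bar\epsilon-\epsilon_f]_+}{\bar\epsilon}\ge1-\xi.\tag{3.5}$$
*The numerators are the expected excess violation in problem $0$ and the expected excess objective error in problem $1$.*

*Proof.* On the event of Lemma 3.2(ii), the sum of the two ratios before taking expectations is at least $\hat s/\bar\epsilon+(\bar\epsilon-\hat s)/\bar\epsilon=1$. It is always nonnegative. Thus (3.5) holds on average over $G$, and hence for some realization. ∎

Define
$$\gamma_N:=\frac{(p^p\bar\epsilon)^{1/(p+1)}}{p+1}N^{-p/(2p+2)},\qquad t_N:=\frac{p+1}{p}\gamma_N,\qquad\rho_N:=t_N\sqrt N.$$
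Then $\rho_N=\Theta(N^{1/(2p+2)})$, and direct substitution gives
$$\gamma_N\rho_N^p=\bar\epsilon/(p+1).\tag{3.6}$$

**Theorem 3.4.** (i) *For every $p\ge1$, $\liminf_N\mathcal M_N(p)/\gamma_N\ge1$.*

(ii) *Let $K:\mathbb R_+\to\mathbb R_+$ be nondecreasing. For all large $N$, no method satisfies $\mathbb E\Delta(\hat u)\le K(R)/\sqrt N$ throughout $\mathcal P$.*

*Proof.* Take $\xi:=1/N$.

(i) Let $\beta:=t_N$, so that $a\to0$. For large $N$, (3.3) gives $R_0\le1$ and $R_1\le(1+o(1))\rho_N\le N$. If the supremum in (1.4) equals $A$ for some method, then (3.5) and (3.6) give
$$1-\frac1N\le A\Bigl(\frac1{t_N}+\frac{(1+o(1))\rho_N^p}{\bar\epsilon}\Bigr)=\frac A{\gamma_N}\Bigl(\frac p{p+1}+\frac{1+o(1)}{p+1}\Bigr).$$
The $o(1)$ term does not depend on the method, so the claim follows.

(ii) Let $\beta:=(2K(1)+1)/\sqrt N$. For large $N$, we have $R_0\le1$, and $R_1$ is bounded independently of $N$. The assumed estimate would make the left side of (3.5) at most $1/2+o(1)$, a contradiction. ∎

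*Remark 3.5.* An example in [Kiw08, Rem. 3.5] shows that the method of centers can jam at an infeasible point if its penalty coefficient is not increased. Inequality (3.5) gives a counterpart for arbitrary methods. Suppose the expected excess objective error is at most $c\bar R/\sqrt N$ throughout $\mathcal P$, for a fixed $c\ge1$. Take $\beta=\bar\epsilon/(4c)$ and $\xi=1/N$. The second ratio in (3.5) is then at most $5/16+o(1)$. Hence, for every large $N$, the expected excess violation is at least $\bar\epsilon/(8c)$ on some problem with $R\le2$.

### 3.4. The matching upper bound

**Theorem 3.6.** *For every $p\ge1$, there are deterministic methods with*
$$\Delta(\hat u)\le(1+o(1))\gamma_N\bar R^{\,p},$$
*uniformly over the problems in $\mathcal P$ with $R\le N$. If $p>1$, the bound is uniform over all of $\mathcal P$. In particular, (1.5) holds.*

*Proof.* Fix $\theta\in(0,1/2)$. Constants in this proof may depend on $\theta$. Put $N_0:=\lfloor\theta N\rfloor$, $N_1:=N-N_0$ and
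$$\gamma:=\gamma_{N_1},\qquad t:=t_{N_1},\qquad\rho:=\rho_{N_1},\qquad r:=\theta\rho.$$
Run Algorithm 2.1 as in Corollary 2.3 with $\tilde\epsilon=\bar\epsilon$, and then run Algorithm 2.5. Since $t\le2\gamma$ and $N_0\ge\theta N/2$ for large $N$,
$$\eta_0=3\theta t\sqrt{N_1/N_0}\le9\sqrt\theta\,\gamma.$$

If $R\le r$, then (2.2a) and Lemma 2.6 give
$$\Delta(\hat u)\le\gamma+2\eta_0\le(1+18\sqrt\theta)\gamma.\tag{3.7}$$

Now let $x:=R/\rho>\theta$. In Lemma 2.6 we have $\eta=t(1+x^2)/2$, and (2.2b) gives $\Gamma\le\bar\epsilon+(2+\mu)\delta(R)$. The right side of (2.3) is at most $\min\{\Gamma,\eta\}+\gamma+\Gamma[1-\gamma/\eta]_+$. The excess violation is at most $\gamma+\delta(R)$. Therefore
$$\Delta(\hat u)\le\bar\epsilon[1-\gamma/\eta]_++\bigl\{\gamma+\sqrt{\bar\epsilon\eta}+2(2+\mu)\delta(R)\bigr\}.\tag{3.8}$$

Using $x(x-1)^2\ge0$ and Bernoulli's inequality, we get
$$(p+1)\Bigl(1-\frac\gamma\eta\Bigr)=1+p\,\frac{x^2-1}{x^2+1}\le1+p(x-1)\le x^p.$$
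By (3.6), the first term in (3.8) is thus at most $\bar\epsilon x^p/(p+1)=\gamma R^p$.

For the remaining terms, note that
$$\sqrt\eta\le\sqrt t\,(1+x),\qquad\delta(R)=2\eta_0\,\frac x\theta\Bigl(2+\log_2\frac x\theta\Bigr).$$
Since $x>\theta$, the expression in braces is $O(\sqrt\gamma+\gamma\log N)\,x^p$ when $R\le N$. When $p>1$, it is $O(\sqrt\gamma)\,x^p$ for all $R>r$. In both cases it is $o(1)\gamma R^p$, uniformly in $R$.

Together with (3.7) and $\gamma\le(1-\theta)^{-1/2}\gamma_N$, this shows that, for all large $N$,
$$\Delta(\hat u)\le(1+18\sqrt\theta)(1-\theta)^{-1/2}\gamma_N\bar R^{\,p}.$$
Let $\theta\downarrow0$ sufficiently slowly as $N\to\infty$. Theorem 3.4(i) then gives (1.5). ∎

## 4. Modifications

We now vary the information given to the method and the form of its output.

### 4.1. Unknown tolerances

The method of [Kiw08] is not given the values of $\epsilon_f$ and $\epsilon_h$. The order in (1.5) can be attained knowing only that both are below $1/2$. Use Corollary 2.3 with $N_0=N$, $\tilde\epsilon=(1+\mu)/2$ and $r=N^{1/(2p+2)}$. If $R\le r$, then $\Delta(w)\le6N^{-p/(2p+2)}$. If $r<R\le N$, then
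$$\Delta(w)\le\tilde\epsilon(R/r)^p+O(R\log N/\sqrt N)=O\bigl(R^pN^{-p/(2p+2)}\bigr).$$

For methods that must serve all such tolerances without being told them, the lower bound persists if $\Delta$ subtracts any fixed multiple of the true tolerances. To see this, take $\epsilon_h=0<\epsilon_f$ and $L=1$. Replace problem $1$ by $(\tilde f,\tilde h)$, for which the common oracle is exact. This problem has optimal value $-\bar\epsilon$ and multiplier $0$, it satisfies (3.3), and $\tilde f(\hat u)+\bar\epsilon\ge\bar\epsilon-\hat s$. Thus (3.5) holds with no tolerance subtracted in either numerator.

### 4.2. Returning several points

Filter methods keep several pairs of objective and constraint values. Suppose, then, that a method returns $L$ points and is charged only the least of their excess errors. Let $\mathcal M_N^L(p)$ be the corresponding version of (1.4).

**Theorem 4.1.** *Fix $L\ge1$ and $p\ge1$, and put $Q:=1+p+\dots+p^L$. Then*
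$$\mathcal M_N^L(p)=\Theta\bigl(N^{-1/2+1/(2Q)}\bigr).$$
*In particular, $\mathcal M_N^L(1)=\Theta(N^{-L/(2L+2)})$.*

*Proof.* Let $q:=N^{1/(2Q)}$ and $\gamma:=q/\sqrt N$. Define $x_0:=1$ and $x_{l+1}:=qx_l^p$. Then $x_{L+1}=\sqrt N$, so
$$\gamma x_l^p=x_{l+1}/\sqrt N\le1\quad(0\le l\le L),\qquad\gamma x_L^p=1.\tag{4.1}$$

For the upper bound, apply Corollary 2.3 with $N_0=\lfloor N/L\rfloor$ and $\tilde\epsilon=\bar\epsilon$, once for each radius $r=x_1,\dots,x_L$. If $x_{l-1}\le\bar R\le x_l$, the $l$th output has error $O(x_l/\sqrt N)=O(\gamma\bar R^{\,p})$. If $x_L<R\le N$, the last output has error at most $\bar\epsilon+O(R\log N/\sqrt N)$. By (4.1), this is $O(\gamma R^p)$.

For the lower bound, use section 3.2 with $\xi=1/2$ and $\beta_l:=x_l/\sqrt N$ for $l\ge1$. For large $N$, (3.2) holds, $R_l=O(x_l)$, and $R_l\le N$. The midpoints of the segments $[s_l,s_{l+1}]$ divide the line into $L+1$ open intervals, one containing each $s_l$. One of these intervals, say the one containing $s_l$, contains none of the $L$ output coordinates $\hat s$.

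Consider the event of Lemma 3.2(ii). An output to the left of that interval has excess error at least $\bar\epsilon/(2L)$ in problem $l$. An output to its right has excess error at least $H(\hat s)\ge\beta_{l+1}/2$. By (4.1), both bounds are at least $c\gamma x_l^p$, where $c:=\min\{\bar\epsilon/(2L),1/2\}$.

Write $\Delta_l$ for the least excess error of the outputs in problem $l$. Averaging over $G$ and the method's random choices gives
$$\sum_{l=0}^L\mathbb E\Delta_l/x_l^p\ge c\gamma/2.$$
Hence, for some $l$ and some realization of $G$, the ratio in (1.4) is $\Omega(\gamma)$. ∎

## 5. Column generation for LP problems

The class $\mathcal P$ places no condition on the depth or location of the Slater point. In the application of [Kiw08, section 5], the origin is a known Slater point. There, (1.1) is the dual of a linear programming (LP) problem with columns $A_i$ and positive costs $c_i$:
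$$C=\mathbb R_+^m,\qquad f(u)=-\langle b,u\rangle,\qquad h(u)=\max_i\{\langle A_i,u\rangle-c_i\}.\tag{5.1}$$
The vector $b$ is known, so $\epsilon_f=0$. The oracle returns a column and its cost that attain the maximum in (5.1) to within $\epsilon:=\epsilon_h\in(0,1/2)$.

We normalize the data by $|b|\le1$, $|A_i|\le1$ and $c_i\ge1$. In particular, $h(0)\le-1$. Let $\mathcal M_N^{\rm LP}(p)$ be (1.4) restricted to the members of $\mathcal P$ of this form. Put
$$p_*:=\frac{1+\sqrt5}2,\qquad\alpha:=\min\Bigl\{\frac12,\ \frac{p(p+1)}{4p+2}\Bigr\}.$$
The conditions $\alpha<1/2$, $p<1+1/p$ and $p<p_*$ are equivalent.

**Theorem 5.1.** *For $p\ge1$ with $p\ne p_*$, we have $\mathcal M_N^{\rm LP}(p)=\Theta(N^{-\alpha})$. For $p=p_*$, this quantity is $\Omega(N^{-1/2})$ and $O(N^{-1/2}\log^{p_*}N)$. In particular, $\mathcal M_N^{\rm LP}(1)=\Theta(N^{-1/3})$.*

*Proof. Lower bound.* Let $D\ge1$ and $y\in(0,\epsilon]$. Take $G$ from Lemma 3.1 with $L=1$, $\beta=y/D$, $\bar e=\epsilon$ and $\xi=1/2$. For $u=(u_0,u^+,u^-)\ge0$ in $\mathbb R\times Z\times Z$, put
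$$s:=u_0/2-3D,\qquad z:=(u^+-u^-)/2,\qquad f(u):=-u_0/2.$$
Consider the two constraint functions
$$h_1(u):=\max\{s/D+G(z),\ s-y\},\qquad h_0(u):=\max\{h_1(u),\ s/D+G_\epsilon(z),\ s\}.$$
All affine pieces in these expressions, including redundant ones, are columns of the respective problems. Their gradients have squared norms at most $3/4$. Lemma 3.1(ii) with $\beta'=0$ and Lipschitz continuity give $G_\epsilon(0)\le\epsilon+\xi\le1$. Hence $h_1(0)\le h_0(0)\le-1$, and all costs are at least $1$. Since $h_1\le h_0\le h_1+\epsilon$, returning an active piece of $h_1$ is a valid oracle for both problems. It needs one call to the oracle for $G$.

For $l=0,1$, we have $f+h_l\ge-3D-ly$. Choose $s=ly$, take $z$ from Lemma 3.1(ii) with $\beta'=ly/D$, and let $u^\pm$ be twice the positive and negative parts of $z$. This point is feasible and has objective value $-3D-ly$. Thus both problems admit the multiplier $1$, and
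$$R_0=O(D),\qquad R_1=O(D+y\sqrt N/D).$$

With probability at least $1/2$, the excess errors in the two problems satisfy $\Delta_0\ge\hat s/D$ and $\Delta_1\ge y-\hat s$. Hence $\mathbb E(D\Delta_0+\Delta_1)\ge y/2$ for some realization of $G$. Provided $R_0,R_1\le N$, it follows that
$$\mathcal M_N^{\rm LP}(p)=\Omega\Bigl(\frac{y}{D^{p+1}+(y\sqrt N/D)^p}\Bigr).$$
The choice $(y,D)=(\epsilon,N^{p/(4p+2)})$ gives $\Omega(N^{-p(p+1)/(4p+2)})$. The choice $(y,D)=(\epsilon/\sqrt N,1)$ gives $\Omega(N^{-1/2})$. Both satisfy the proviso for large $N$.

*Upper bound.* Run Algorithm 2.1 with $N_0=N$ and $\pi_j=\mu(\epsilon+\eta_j)$ for all $j$. Take $r=N^{\alpha/p}$ if $p<p_*$, and $r=1$ otherwise. Let $k$ be the least integer with $r_k\ge\bar R$, and put $\eta:=\eta_k\le\delta(\bar R)$. For large $N$ we have $k\ge-J$, so Lemma 2.2(ii) gives
$$h(w)-\epsilon\le\eta,\qquad f(w)-f_*\le\mu\epsilon+(2+\mu)\eta.\tag{5.2}$$

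Next, scale the candidates toward the origin, as in Farley's bound [Far90]. Let $\tilde u$ have the least objective value among $0$ and the points $w^j/(1+\eta_j)$ with $\phi_j<\infty$. Put
$$v:=-f(\tilde u)\ge0,\qquad T:=(1+v)^pN^{-\alpha}.$$
Return the point $\hat u$ with the least objective value among $w$, $\tilde u$, and the points $w^j$ with $\phi_j<\infty$ and $\eta_j\le T$.

Convexity and $h(0)\le-1$ give $h(\tilde u)\le\epsilon$, and then $h(\tilde u/(1+\epsilon))\le0$. Therefore $v\le-(1+\epsilon)f_*\le2R$, and
$$h(\hat u)-\epsilon\le\max\{\eta,T\},\qquad T\le3^p\bar R^{\,p}N^{-\alpha}.$$

If $k>J$, Lemma 2.2(i) gives $f(\hat u)\le f(0)\le f_*+\eta$. If $k\le J$ and $\eta\le T$, the same bound follows by comparison with $w^k$. In the remaining case, $1+v<(\eta N^\alpha)^{1/p}$ and $(1+\eta)v\ge-f(w^k)\ge-f_*-\eta$. Hence
$$f(\hat u)-f_*\le-v-f_*\le\eta(1+v)\le X:=\eta^{1+1/p}N^{\alpha/p}.$$
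Combining these cases with (5.2), we obtain
$$\Delta(\hat u)\le3^p\bar R^{\,p}N^{-\alpha}+(2+\mu)\eta+\min\{\mu\epsilon,X\}.\tag{5.3}$$

Suppose $p\ge p_*$. Then $\alpha=1/2$, $\sqrt N\eta=O(\bar R\log(2\bar R))$, and $X=(\sqrt N\eta)^{1+1/p}/\sqrt N$. We have $1+1/p\le p$, with strict inequality when $p>p_*$. Thus (5.3) gives both claimed bounds in this range.

Finally, suppose $p<p_*$, and put $x:=\bar R/r$. The values of $\alpha$ and $r$, together with (2.1), give
$$X=(\sqrt N\eta/r)^{1+1/p}=O\bigl([x(1+|\log x|)]^{1+1/p}\bigr).$$
For $x\le1$ this is $O(x^p)$, because $1+1/p>p$. For $x\ge1$ we have $\mu\epsilon=O(x^p)$. So the last term in (5.3) is $O(x^p)=O(\bar R^{\,p}N^{-\alpha})$. Since $R\le N$ and $\alpha<1/2$, we also have $\eta=O(\bar R\log N/\sqrt N)=O(\bar R^{\,p}N^{-\alpha})$. ∎

*Remark 5.2.* With exact column generation, Remark 2.4(i) gives the exponent $1/2$ for every $p\ge1$, up to a logarithm when $p=1$. The smaller exponents in Theorem 5.1 are therefore caused by the inexact solution of the column generation subproblems.
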